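# Permission and undecidability in deontic LFIs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paraconsistent deontic logics $C^D_n$ of da Costa–Carnielli and Vaz–Coniglio do not prove that what is permitted is not forbidden. We show that, for every $n\ge1$, adding this principle makes global consequence undecidable. It also makes theoremhood undecidable in the presence of an S5 necessity which implies obligation. Both results survive the passage to deterministic three-valued tables. If the modal axiom 4 is also assumed for contradictions, theoremhood is undecidable already in the original language. The cause is the axiom which propagates consistency to obligations: together with the permission principle, it compares the lengths of different branches of a swap Kripke model. We complement these results with decision procedures, and so settle decidability for all sixteen combinations of four deontic axioms over $C^D_n$.

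**Keywords:** Deontic logic; paraconsistent logic; swap Kripke models; undecidability.

## 1 Introduction

A deontic logic which is to accommodate moral dilemmas must not derive every obligation from $\mathsf O\alpha$ and $\mathsf O\neg\alpha$. Da Costa and Carnielli [9] achieved this by rebuilding Standard Deontic Logic (SDL) on the paraconsistent calculus $C_1$. The distinctive axiom of their system $C^D_1$ propagates consistency from a sentence to its obligation:

$$\textbf{(PO)}\qquad {\circ}\alpha\to{\circ}\mathsf O\alpha .$$

Vaz and Coniglio [15] extended the construction to the whole hierarchy $C_n$. They characterized the resulting logics $C^D_n$, and other deontic *Logics of Formal Inconsistency* (LFIs, see [2]), by *swap Kripke models*, whose worlds carry valuations into a finite nondeterministic matrix.

Two ingredients of ordinary deontic reasoning are discussed in [15] but are absent from $C^D_n$. The first is the link between permission and prohibition. Permission is defined with the classical negation, $\mathsf P\alpha:={\sim}\mathsf O{\sim}\alpha$, while the prohibition in a tolerable dilemma is $\mathsf O\neg\alpha$. The logic does not prove that what is permitted is not forbidden:

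$$\textbf{(PF)}\qquad \mathsf P\alpha\to\neg\mathsf O\neg\alpha .$$

The second is the alethic modality with which dilemmas are usually stated (see also [13]). Since $C_n$ and SDL are decidable, one expects such combinations to be decidable too. An argument of this kind is offered in [15, Section 5] for the system $DCila$.

We show that the expectation fails. For every $n\ge1$:

- the global consequence relation of $C^D_n+\mathbf{(PF)}$ is undecidable;
- its expansion by an S5 necessity with $\Box\alpha\to\mathsf O\alpha$ has an undecidable set of theorems;
- the unimodal logic obtained from $C^D_n+\mathbf{(PF)}$ by adding $\mathsf O(\alpha\wedge\neg\alpha)\to\mathsf{OO}(\alpha\wedge\neg\alpha)$ has an undecidable set of theorems.

The first two problems become decidable if **(PO)** is deleted, or if **(PF)** is weakened to the axiom $\mathsf O\alpha\to\neg\mathsf O\neg\alpha$ considered in [15]. The third becomes decidable if either of its two added axioms is deleted.

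Related work on LFIs has produced decision procedures, for instance by Coniglio and Toledo [7] for $C_n$ and by Coniglio and Mallea [6] for self-extensional LFIs. Deontic principles with a weak negation are studied semantically by Vaz and Skurt [16]. Undecidable propositional logics are known elsewhere. Examples are modal calculi whose axioms encode a machine [4], the relevance logics treated by Urquhart [14], and the global consequence of the infinite-valued modal logics treated by Vidal [17]. Hemaspaandra [10] showed that a universal modality can destroy decidability. In our systems the frames are merely serial and there are three truth values. The added deontic axioms are short one-variable theorems of SDL.

The undecidable problem we use is Conway's [8]. Modalities which inspect a whole level of a tree at once, as our Lemma 3.1 does, have been studied in temporal logic [5].

Section 2 introduces the systems and their models. Section 3 shows how **(PO)** and **(PF)** compare numbers, and Section 4 derives undecidability. Section 5 treats the decidable cases and states the classification. We end with the consequences for moral dilemmas.

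## 2 The systems $C^D_n(X)$

Fix $n\ge1$. Let $\Sigma=\{\wedge,\vee,\to,\neg,\mathsf O\}$ and $\Sigma^\Box=\Sigma\cup\{\Box\}$. The symbol $\#$ ranges over $\wedge,\vee,\to$. We abbreviate

$$\bullet\alpha:=\alpha\wedge\neg\alpha,\qquad \alpha^0:=\alpha,\qquad \alpha^{i+1}:=\neg{\bullet}(\alpha^i),\qquad {\circ}\alpha:=\alpha^1\wedge\dots\wedge\alpha^n,$$

$${\sim}\alpha:=\neg\alpha\wedge{\circ}\alpha,\qquad \mathsf P\alpha:={\sim}\mathsf O{\sim}\alpha,\qquad \Diamond\alpha:={\sim}\Box{\sim}\alpha .$$

**Definition 2.1** ([9, 15]). The logic $C^D_n$ over $\Sigma$ has the axioms of positive classical logic, together with

- $\alpha\vee\neg\alpha$ and $\neg\neg\alpha\to\alpha$;
- ${\circ}\alpha\to(\alpha\to(\neg\alpha\to\beta))$ and $({\circ}\alpha\wedge{\circ}\beta)\to{\circ}(\alpha\#\beta)$;
- $\mathsf O(\alpha\to\beta)\to(\mathsf O\alpha\to\mathsf O\beta)$ and $\mathsf O\alpha\to\mathsf P\alpha$;
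- **(PO)**.

Its rules are Modus Ponens and $\mathsf O$-necessitation.

**Definition 2.2.** Let $X$ be any set of the following axiom schemas:

- **(SD)** $\mathsf O\alpha\to\neg\mathsf O\neg\alpha$;
- **(PF)** $\mathsf P\alpha\to\neg\mathsf O\neg\alpha$;
- **(FP)** $\neg\mathsf O\neg\alpha\to\mathsf P\alpha$;
- **(4•)** $\mathsf O{\bullet}\alpha\to\mathsf{OO}{\bullet}\alpha$.

The logic $C^D_n(X)$ extends $C^D_n$ by $X$. Its *alethic expansion* $A_n(X)$, over $\Sigma^\Box$, has in addition $\Box$-necessitation and the axioms

$$\Box(\alpha\to\beta)\to(\Box\alpha\to\Box\beta),\qquad \Box\alpha\to\alpha,\qquad \Diamond\alpha\to\Box\Diamond\alpha,\qquad \Box\alpha\to\mathsf O\alpha .$$

We write $\Gamma\vdash\varphi$ if $\varphi$ follows from $\Gamma$ and the theorems by Modus Ponens. For the logics over $\Sigma$, *global consequence* $\Gamma\vdash^g\varphi$ also allows unrestricted necessitation. A logic is *decidable* if its set of theorems is. Decidability of $\vdash^g$ always refers to finite $\Gamma$.

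### 2.1 Swap Kripke models for $C^D_n(X)$

We use the models of [15] in a form which keeps only the first two coordinates of each snapshot. The values are thus $T=(1,0)$, $t=(1,1)$ and $F=(0,1)$, and the first two are designated. Given valuations $v_w$, for $w\in W$, put

$$|\alpha|=\{w: v_w(\alpha)\ne F\},\qquad I(\alpha)=\{w:v_w(\alpha)=t\}.$$

These sets determine the valuations. We write $w\vDash\alpha$ for $w\in|\alpha|$, and call $\alpha$ *valid* in the model if $|\alpha|=W$. For a relation $R$ on $W$ and $U\subseteq W$, let

$$[R]U=\{w:R(w)\subseteq U\},\qquad \langle R\rangle U=\{w:R(w)\cap U\neq\emptyset\}.$$

**Definition 2.3.** A *model* is a triple $\langle W,R,\{v_w\}_{w\in W}\rangle$, with $W\neq\emptyset$ and $R$ serial, subject to two groups of requirements.

The *truth clauses* say that $\wedge,\vee,\to$ act classically on the sets $|\alpha|$, and that

$$|\neg\alpha|=(W\setminus|\alpha|)\cup I(\alpha),\qquad |\mathsf O\alpha|=[R]|\alpha| .$$

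If $\Box$ is present, $|\Box\alpha|$ is $W$ when $|\alpha|=W$, and is empty otherwise.

The *conditions at* a formula $\gamma$, required for every $\gamma$, are:

- **(M0)** $I(\gamma)\subseteq|\gamma|$;
- **(M1)** if $\gamma=\neg\alpha$, then $I(\gamma)\subseteq I(\alpha)$;
- **(M2)** if $\gamma=\alpha\#\beta$, then $I(\gamma)\subseteq I(\alpha)\cup I(\beta)$;
- **(M3)** if $\gamma=\neg{\bullet}\alpha$, then $I(\bullet\alpha)\subseteq I(\gamma)$;
- **(M4)** if $\gamma=\bullet(\alpha^{n-1})$, then $I(\gamma)=\emptyset$.

**Lemma 2.4.** In every model, $|{\bullet}\alpha|=I(\alpha)$, $|{\circ}\alpha|=W\setminus I(\alpha)$ and $|{\sim}\alpha|=W\setminus|\alpha|$. Hence $|\mathsf P\alpha|=\langle R\rangle|\alpha|$.

*Proof.* The first equation is immediate. With (M1) and (M0), it gives $I(\alpha^1)\subseteq I(\bullet\alpha)\subseteq I(\alpha)$. So, if $w\notin I(\alpha)$, then $w\vDash\alpha^1$ and $w\notin I(\alpha^1)$. Iterating, $w\vDash{\circ}\alpha$.

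If $w\in I(\alpha)$ and $w\vDash\alpha^1$, then $w\in I(\bullet\alpha)$, and so $w\in I(\alpha^1)$ by (M3). Hence $w\in I(\alpha)$ and $w\vDash{\circ}\alpha$ would give $w\in I(\bullet(\alpha^{n-1}))$, against (M4). This proves the second equation, and the others follow. ∎

By Lemma 2.4, each schema below is valid in a model exactly when the corresponding condition holds at every formula $\gamma$ of the indicated form. For **(PF)** and **(FP)**, note that if $\mathsf O\neg\alpha$ is false at $w$ then both $\mathsf P\alpha$ and $\neg\mathsf O\neg\alpha$ are true there. If it is true at $w$, then $w\vDash\mathsf P\alpha$ iff $w\in\langle R\rangle I(\alpha)$.

| Axiom | Form of $\gamma$ | Condition at $\gamma$ |
|---|---|---|
| **(PO)** | $\mathsf O\alpha$ | $I(\gamma)\subseteq I(\alpha)$ |
| **(SD)** | $\mathsf O\neg\alpha$ | $[R]I(\alpha)\subseteq I(\gamma)$ |
| **(PF)** | $\mathsf O\neg\alpha$ | $\lvert\gamma\rvert\cap\langle R\rangle I(\alpha)\subseteq I(\gamma)$ |
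| **(FP)** | $\mathsf O\neg\alpha$ | $I(\gamma)\subseteq\langle R\rangle I(\alpha)$ |
| **(4•)** | any | $[R]I(\gamma)\subseteq[R][R]I(\gamma)$ |

Let $\mathbf L$ be $C^D_n(X)$ or $A_n(X)$, possibly with **(PO)** deleted. A *model of* $\mathbf L$ is a model satisfying the conditions for the axioms of $\mathbf L$ in this table. Over $\Sigma$, the restriction of a model of $\mathbf L$ to a non-empty $R$-closed set is again a model of $\mathbf L$.

**Theorem 2.5** (Soundness and completeness). $\Gamma\vdash_{\mathbf L}\varphi$ iff $\varphi$ holds at every world satisfying $\Gamma$ in every model of $\mathbf L$. Over $\Sigma$, $\Gamma\vdash^g_{\mathbf L}\varphi$ iff $\varphi$ is valid in every model of $\mathbf L$ in which $\Gamma$ is valid.

*Proof.* Soundness follows from Lemma 2.4, (M1), (M2) and the table.

For completeness, take as worlds the saturated sets of $\mathbf L$, that is, the sets which are maximal among those not deriving some given formula. Let $\Delta R\Theta$ iff $\{\alpha:\mathsf O\alpha\in\Delta\}\subseteq\Theta$. We use the following items of the Truth Lemma of [15, Section 7], whose proofs need only the axioms of $C_n$ and the normality of $\mathsf O$:

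- membership in $\Delta$ is classical for $\wedge,\vee,\to$;
- $\alpha\in\Delta$ or $\neg\alpha\in\Delta$, and ${\circ}\alpha\in\Delta$ iff $\bullet\alpha\notin\Delta$;
- $\mathsf O\alpha\in\Delta$ iff $\alpha$ belongs to every $R$-successor of $\Delta$.

The axiom $\mathsf O\alpha\to\mathsf P\alpha$ makes $R$ serial. If $\Box$ is present, the last item holds also for $\Box$ and its canonical relation. That relation is an equivalence containing $R$, and we restrict to one of its classes.

Put $|\alpha|=\{\Delta:\alpha\in\Delta\}$ and $I(\alpha)=|{\bullet}\alpha|$. The truth clauses and (M0) hold. Conditions (M1) and (M2) follow from the double negation and propagation axioms.

For (M3), let $\bullet\alpha,\alpha^1\in\Delta$. If $\Delta\notin I(\alpha^1)$, then ${\circ}(\alpha^1)\in\Delta$ and so ${\circ}\alpha\in\Delta$, which is impossible. For (M4), let $\Delta\in I(\bullet(\alpha^{n-1}))$. Then $\alpha^n\in\Delta$ and $\Delta\in I(\alpha^{n-1})\subseteq\dots\subseteq I(\alpha)$. Again both ${\circ}\alpha$ and $\bullet\alpha$ would belong to $\Delta$.

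We thus have a model which validates the axioms of $\mathbf L$, and the first claim follows. If $\Gamma\nvdash^g\varphi$, then $\{\mathsf O^k\gamma:\gamma\in\Gamma,\ k\ge0\}\nvdash\varphi$. Take a world witnessing this, and restrict to the submodel it generates. ∎

Our countermodels will need almost no nondeterminism. Order the values by $F<t<T$, and put $-T=F$, $-t=t$, $-F=T$.

**Definition 2.6.** A *deterministic model* is obtained from a serial frame and arbitrary values for the atoms by

$$v_w(\neg\alpha)=-v_w(\alpha),\qquad v_w(\mathsf O\alpha)=\min_{u\in R(w)}v_u(\alpha),\qquad v_w(\Box\alpha)=\min_{u\in W}v_u(\alpha),$$

and by giving $\alpha\#\beta$ the value $T$ or $F$, as its truth clause prescribes.

These are the tables of the logic $P^2$ [3], with the usual many-valued clause for necessity [12]. Since $I(\bullet\alpha)$ is always empty, a deterministic model is a model for every $n$. It validates **(SD)**, **(PF)** and **(FP)**, and also $\alpha\leftrightarrow\neg\neg\alpha$ and $\neg\mathsf O\alpha\leftrightarrow\mathsf P\neg\alpha$. It need not validate **(PO)**.

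*Remark 1.* Consider the deterministic model with one reflexive world, at which $p$ is $t$ and $q$ is $F$. It satisfies all five conditions in the table, and refutes $(\mathsf Op\wedge\mathsf O\neg p)\to\mathsf Oq$. So all our systems are deontically paraconsistent. This formula is valid in the *strict* models of [15, Section 7.1], where its antecedent is never true. Contrary to what is suggested there, $C^D_n+\mathbf{(SD)}$ is therefore not complete for strict models.

## 3 The permission axiom: comparing heights

Classically, $(\mathsf{PO})^k\neg\alpha$ contradicts $(\mathsf{OP})^k\alpha$. Our two axioms bring such a contradiction back to the present world, however large $k$ is.

**Lemma 3.1.** In every model of **(PO)** and **(PF)**, the following formula is valid for every $k\ge0$:

$$\big((\mathsf{OP})^k\alpha\wedge(\mathsf{PO})^k\neg\alpha\big)\to\bullet\alpha .$$

*Proof.* Let $\beta_0=\alpha$ and $\beta_{j+1}=\mathsf O\neg\beta_j$. By **(PO)** and (M1), $I(\beta_{j+1})\subseteq I(\beta_j)$. By **(PF)**, $\langle R\rangle|\beta_j|\subseteq|\neg\beta_{j+1}|$. Therefore

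$$|\beta_{j+2}|=[R]|\neg\beta_{j+1}|\supseteq[R]\langle R\rangle|\beta_j|,\qquad |\neg\beta_{j+2}|\supseteq\langle R\rangle|\beta_{j+1}|=\langle R\rangle[R]|\neg\beta_j| .$$

A world satisfying the antecedent thus lies in $|\beta_{2k}|\cap|\neg\beta_{2k}|=I(\beta_{2k})\subseteq I(\alpha)$. ∎

Fix an atom $s$. It will mark auxiliary worlds, which are ignored when lengths are measured.

**Definition 3.2.** A *bundle* at $w$ is a non-empty set of the form $R(u)\setminus|s|$ with $u\in R(w)$. Let

$$\nabla\alpha:=\mathsf P\big(\mathsf P{\sim}s\wedge\mathsf O(s\vee\alpha)\big).$$

Thus $w\vDash\nabla\alpha$ iff some bundle at $w$ is contained in $|\alpha|$. Define the formulas

$$[\alpha\ge0]:=s\to s,\qquad [\alpha\ge k+1]:=\nabla(\alpha\wedge[\alpha\ge k]),\qquad [\alpha=k]:=[\alpha\ge k]\wedge{\sim}[\alpha\ge k+1].$$

The *height* $h_\alpha(w)\in\mathbb N\cup\{\infty\}$ is the supremum of the $k$ such that $w\vDash[\alpha\ge k]$.

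Since $\nabla$ is monotone, $[\alpha\ge k+1]$ implies $[\alpha\ge k]$. Hence $w\vDash[\alpha\ge k]$ iff $h_\alpha(w)\ge k$.

**Definition 3.3.** Let $\rho,\mu,\nu$ be formulas and let $p$ be an atom. Put $p^+:=\mu\vee(s\wedge p)$ and $p^-:=s\wedge{\sim}p$. The formula $\mathrm{Test}_p(\rho,\mu,\nu)$ is the conjunction of:

- **(T1)** $p^+\to(p\wedge\mathsf{OP}p^+)$;
- **(T2)** $p^-\to\mathsf{PO}p^-$;
- **(T3)** $(\mu\to\neg p)\wedge(\rho\to{\sim}p)$;
- **(T4)** $\mathsf P\mu\to\mathsf O(s\to{\sim}p)$;
- **(T5)** $(\rho\vee\nu)\to\mathsf O\big(\mathsf Pp^+\vee(\mathsf P{\sim}s\wedge\mathsf O(s\vee\nu))\big)$.

**Lemma 3.4** (Comparison). Suppose that $\mathrm{Test}_p(\rho,\mu,\nu)$ is valid in a model of **(PO)** and **(PF)**. Then $h_\mu(w)\le h_\nu(w)$ for every $w\vDash\rho$.

*Proof.* By (T1) and (T2), for every $k$, $p^+$ implies $(\mathsf{OP})^kp$ and $p^-$ implies $(\mathsf{PO})^k\neg p$.

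**Fact 1.** $\mu\wedge[\mu\ge k]$ implies $(\mathsf{PO})^k\neg p$, and $[\mu\ge k+1]$ implies $(\mathsf{PO})^{k+1}\neg p$.

The first statement holds for $k=0$ by (T3), and the second statement for $k$ gives the first for $k+1$. So assume the first for $k$, and let $w\vDash[\mu\ge k+1]$. Choose $u\in R(w)$ such that $R(u)\setminus|s|$ is a non-empty subset of $|\mu\wedge[\mu\ge k]|$. Then $u\vDash\mathsf P\mu$, so by (T4) the remaining successors of $u$ satisfy $p^-$. All successors of $u$ therefore satisfy $(\mathsf{PO})^k\neg p$, as required.

**Fact 2.** $(\rho\vee\nu)\wedge{\sim}[\nu\ge k]$ implies $(\mathsf{OP})^kp$.

For $k=0$ the antecedent is false. Let $w$ satisfy it for $k+1$, and let $u\in R(w)$. We need a successor of $u$ satisfying $(\mathsf{OP})^kp$. If $u\vDash\mathsf Pp^+$, there is one. Otherwise, by (T5), $R(u)\setminus|s|$ is a bundle contained in $|\nu|$. As $w\nvDash[\nu\ge k+1]$, some member of this bundle refutes $[\nu\ge k]$, and the induction hypothesis applies to it.

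Now suppose that $w\vDash\rho\wedge[\mu\ge k]\wedge{\sim}[\nu\ge k]$. Then $k\ge1$, and the two Facts and Lemma 3.1 give $w\vDash\bullet p$. This contradicts (T3). ∎

### 3.1 Deterministic models for comparisons

We need a converse to Lemma 3.4. The difficulty is that **(PO)** must hold for all formulas, and not just for those occurring in the tests.

Let $(D,\Rightarrow)$ be a directed graph. For $Y\subseteq D$ and $w\in D$, let $\mathrm{len}_Y(w)$ be the supremum of the $k\ge0$ for which there is a path $w\Rightarrow w_1\Rightarrow\dots\Rightarrow w_k$ with $w_1,\dots,w_k\in Y$.

**Definition 3.5.** A triple $(B,Y,Z)$ of pairwise disjoint subsets of $D$ is *admissible* if:

1. no edge joins $Y$ and $Z$, in either direction;
2. $\mathrm{len}_Y$ and $\mathrm{len}_Z$ are finite at every vertex;
3. $\mathrm{len}_Y(w)\le\mathrm{len}_Z(w)$ for every $w\in B$.

**Lemma 3.6** (Realization). Let $\Pi$ be a finite non-empty set of atoms other than $s$, and let $(B_p,Y_p,Z_p)$ be admissible for each $p\in\Pi$. There are a serial frame with $W\supseteq D$, and values for the atoms in $\Pi\cup\{s\}$, with the following property. For any assignment of values in $\{T,F\}$ to the other atoms, the resulting deterministic model is such that:

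1. $s$ is false on $D$, and the bundles at $w\in D$ are exactly the sets $\{w'\}$ with $w\Rightarrow w'$;
2. $\mathrm{Test}_p(\rho,\mu,\nu)$ is valid whenever $(|\rho|,|\mu|,|\nu|)=(B_p,Y_p,Z_p)$;
3. **(PO)** is valid.

*Proof.* The worlds are the vertices $w\in D$, a *gate* $\hat w$ for each vertex, and the *sinks* $a\in\{T,F\}^\Pi$. Let $\mathbf 0$ be the sink with constant value $F$.

Call a vertex *$p$-active* if it lies in $B_p\cup Y_p\cup Z_p$, and call a gate $\hat w$ *$p$-active* if $w\in Y_p\cup Z_p$. The other vertices and gates are *$p$-passive*. For a vertex or gate $u$, let $a_u$ be the sink such that $a_u(p)=T$ iff $u$ is $p$-passive. Define

$$R(w)=\{\hat{w'}:w\Rightarrow w'\}\cup\{a_w,\mathbf 0\},\qquad R(\hat w)=\{w,a_{\hat w},\mathbf 0\},\qquad R(a)=\{-a,\mathbf 0\}.$$

The atom $s$ is $T$ at sinks and $F$ elsewhere. An atom $p\in\Pi$ has the value $a(p)$ at a sink $a$, the value $t$ at the vertices of $Y_p$ and their gates, the value $T$ at the gates of $Z_p$, and the value $F$ elsewhere. Item 1 is clear. Fix $p$, and omit it from the terminology and the subscripts.

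*Item 2.* The formula $\mathsf Pp^+$ holds at every sink where $p$ is $F$, at every passive gate, and at every gate of $Y$. So it holds at every successor of an active vertex, except possibly the gates of $Z$. Those gates satisfy $\mathsf P{\sim}s\wedge\mathsf O(s\vee\nu)$, which proves (T5).

No vertex of $Y$ sees a gate of $Z$, and a sink where $p$ is $T$ sees only sinks where $p$ is $F$. This proves (T1). For (T2), a sink $a$ with $a(p)=F$ sees $-a$, whose successors $a$ and $\mathbf 0$ satisfy $p^-$. Condition (T3) is immediate. Finally, $\mathsf P\mu$ holds only at the gates of $Y$. These are active, so (T4) holds.

*Item 3.* Let $g_k(u)=v_u((\mathsf O\neg)^kp)$. Then $g_0(u)=v_u(p)$ and

$$g_{k+1}(u)=-\max_{u'\in R(u)}g_k(u').\tag{1}$$

We claim that the sequences $g_0(u)g_1(u)\dots$ are as follows, where exponents denote repetition.

| World | Sequence |
|---|---|
| sink $a$ | $a(p)^\omega$ |
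| passive vertex or gate | $F^\omega$ |
| $w\in Y$, with $h=\mathrm{len}_Y(w)$ | $t^{2h+1}T^\omega$ |
| $\hat w$ for $w\in Y$, with $h=\mathrm{len}_Y(w)$ | $t^{2h+2}F^\omega$ |
| $w\in Z\cup B$, with $h=\mathrm{len}_Z(w)$ | $F^{2h+1}T^\omega$ |
| $\hat w$ for $w\in Z$, with $h=\mathrm{len}_Z(w)$ | $T^{2h+2}F^\omega$ |

The first letters are correct, so it suffices to check that the table satisfies (1). For sinks this is immediate. A passive world sees a sink with sequence $T^\omega$. At an active gate $\hat w$, the maximum in (1) is the sequence of $w$. These give the stated entries.

Let $w$ be an active vertex. The sinks and passive gates it sees contribute $F^\omega$ to the maximum. The gates of $Y$ contribute together $t^{2\,\mathrm{len}_Y(w)}F^\omega$, and the gates of $Z$ contribute $T^{2\,\mathrm{len}_Z(w)}F^\omega$. If $w\in Y$, there are no gates of the second kind. If $w\in Z$, there are none of the first kind. If $w\in B$, the second contribution dominates the first, by Definition 3.5(3). In each case (1) gives the stated entry, and the claim is proved.

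In particular,

$$g_{k+1}(u)=t\quad\text{implies}\quad g_k(u)=t.\tag{2}$$

We now show by induction that the function $u\mapsto v_u(\alpha)$ either omits $t$, or equals $g_k$ or $-g_k$ for some $k$ and some $p\in\Pi$. Atoms and negations are clear, and binary compounds omit $t$. The modalities preserve omission of $t$. The operator $\Box$ sends $\pm g_k$ to the constant $F$, since $g_k$ takes both classical values on sinks. The operator $\mathsf O$ sends $g_k$ to the constant $F$, since every world sees $\mathbf 0$, and it sends $-g_k$ to $g_{k+1}$.

Consequently, $v_u(\mathsf O\alpha)=t$ is possible only if the function of $\alpha$ is some $-g_k$ and $g_{k+1}(u)=t$. By (2), $v_u(\alpha)=t$. ∎

## 4 Undecidable extensions of $C^D_n$

Let $m\ge1$ and $H\subseteq\{0,\dots,m-1\}$, and let $a_r\ge1$ and $b_r\ge0$ be integers, for $r\in H$. These data define a partial function on $\mathbb N$:

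$$G(mk+r)=a_rk+b_r\qquad(k\ge0,\ r\in H).$$

Let $\mathrm{Fin}$ be the set of those $N$ for which the sequence $N,G(N),G(G(N)),\dots$ terminates. The following is essentially due to Conway [8].

**Lemma 4.1.** The data can be chosen so that $\mathrm{Fin}$ is $\Sigma_1$-complete.

*Proof.* The set $\mathrm{Fin}$ is recursively enumerable. Take a deterministic two-counter machine, with states $0,\dots,Q-1$, for which the set of configurations leading to a halt is $\Sigma_1$-complete [11]. Code the configuration $(q,c_1,c_2)$ by $Q\cdot2^{c_1}3^{c_2}+q$, and put $m=6Q$.

Let $H$ consist of the numbers $r=Qj+q$ with $0\le j<6$ and $q$ not halting. If $2^{c_1}3^{c_2}=6k+j$, then $j$ determines which counters are zero. So $r$ determines the next state $q'$, and the factor $\lambda\in\{1,2,3,\frac12,\frac13\}$ by which $6k+j$ is multiplied. Moreover, $\lambda j$ is an integer. With $a_r=6Q\lambda$ and $b_r=Q\lambda j+q'$, the function $G$ performs one step of the machine. ∎

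Fix such data. For $r\in H$ and $i\in\{0,1,2,3\}$, take an atom $\theta_{r,i}$, called a *type*. For each type $\theta$, take two further atoms $x_\theta$ and $y_\theta$. At a world of type $\theta=\theta_{r,i}$, their heights are intended to be $N$ and $G(N)+1$, for some $N\equiv r\pmod m$.

For $\theta=\theta_{r,i}$, let $\theta^\downarrow$ be $\theta_{r,1}$ if $i=0$, and $\theta_{r,0}$ otherwise. If $i\in\{2,3\}$, call $\theta$ a *step type*, and put $\mathrm{Next}(\theta)=\{\theta_{r',5-i}:r'\in H\}$. Step types will follow the iteration of $G$, while the other types check single values of $G$ by counting down. The index $i$ ensures that $\theta^\downarrow$ and the members of $\mathrm{Next}(\theta)$ differ from $\theta$.

**Definition 4.2.** The *links* are the following tuples $(\theta,\ell,\theta',\ell',c)$:

- $(\theta,x_\theta,\theta^\downarrow,x_{\theta^\downarrow},m)$ and $(\theta,y_\theta,\theta^\downarrow,y_{\theta^\downarrow},a_r)$, for every type $\theta=\theta_{r,i}$;
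- $(\theta,y_\theta,\theta',x_{\theta'},1)$, for every step type $\theta$ and every $\theta'\in\mathrm{Next}(\theta)$.

Each link has three associated formulas:

$$\rho:=\theta\wedge\nabla\theta',\qquad \mu:=\ell\wedge[\ell\ge c-1],\qquad \nu:=\theta'\vee\ell' .$$

The formula $\chi$ is the conjunction of the following.

- **(χ1)** For every type $\theta=\theta_{r,i}$:
$$\theta\to\Big(\big([x_\theta=r]\wedge[y_\theta=b_r+1]\big)\vee\big(\nabla\theta^\downarrow\wedge[x_\theta\ge m+r]\wedge[y_\theta\ge a_r+b_r+1]\big)\Big).$$
- **(χ2)** For every step type $\theta$: $\ \theta\to\bigvee_{\theta'\in\mathrm{Next}(\theta)}\nabla\theta'$.
- **(χ3)** For every link: $\ \theta\to\mathsf{OO}{\sim}\ell'$ and $\nu\to\mathsf{OO}{\sim}\theta'$.
- **(χ4)** For every link: $\ \mathrm{Test}_p(\rho,\mu,\nu)$ and $\mathrm{Test}_{p'}(\rho,\nu,\mu)$, with a new atom for each test.

Finally, let $\sigma_N:=\bigvee_{r\in H}\big(\theta_{r,2}\wedge[x_{\theta_{r,2}}=N]\big)$.

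**Proposition 4.3.** Suppose that $\chi$ is valid, and $\sigma_N$ is true somewhere, in a model of **(PO)** and **(PF)**. Then $N\notin\mathrm{Fin}$. Moreover, every $G^j(N)$ equals $h_{x_\theta}(w)$ for some step type $\theta$ and some $w\vDash\theta$.

*Proof.* We first establish two facts.

**Fact 1.** For every link, every $w\vDash\rho$ and every $k\ge0$:

$$w\vDash[\ell\ge k+c]\quad\text{iff}\quad w\vDash\nabla(\theta'\wedge[\ell'\ge k]).$$

The formulas $[\mu\ge k+1]$ and $[\ell\ge k+c]$ are equivalent at all worlds. For $k=0$ this is immediate from the definitions. For the induction step, use that $[\ell\ge k+c]$ implies $[\ell\ge c-1]$.

By the second half of (χ3) and induction on $k$, the formulas $[\nu\ge k]$ and $[\ell'\ge k]$ are equivalent at all worlds satisfying $\nu$. By the first half of (χ3), $[\nu\ge k+1]$ is therefore equivalent at $w$ to $\nabla(\theta'\wedge[\ell'\ge k])$. Lemma 3.4 and (χ4) give $h_\mu(w)=h_\nu(w)$, which proves Fact 1.

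**Fact 2.** Let $w\vDash\theta$, where $\theta=\theta_{r,i}$, and suppose that $M=h_{x_\theta}(w)$ is finite. Then $G(M)$ is defined and $h_{y_\theta}(w)=G(M)+1$.

Let $E_k(\theta)$ be the set of the formulas

$$[x_\theta\ge mk+r+j]\quad(1\le j\le m),\qquad [y_\theta\ge a_rk+b_r+1+j]\quad(1\le j\le a_r).$$

We show by induction on $k$, simultaneously for all types, that the members of $E_k(\theta)$ are all true or all false at each world satisfying $\theta$. If the first disjunct of (χ1) holds at that world, they are all false. Suppose that the second holds. For $k=0$ they are all true. For $k>0$, Fact 1 makes each of them equivalent to $\nabla(\theta^\downarrow\wedge\psi)$ for some $\psi\in E_{k-1}(\theta^\downarrow)$. By the induction hypothesis, $|\theta^\downarrow\wedge\psi|$ does not depend on $\psi$. This completes the induction.

Since $M$ is finite, there is a least $k$ such that the members of $E_k(\theta)$ are false at $w$. If $k=0$, the first disjunct of (χ1) holds. If $k>0$, the members of $E_{k-1}(\theta)$ are true. In both cases $M=mk+r$ and $h_{y_\theta}(w)=a_rk+b_r+1$, which proves Fact 2.

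Now let $\theta$ be a step type, and let $w\vDash\theta$ with $h_{x_\theta}(w)=M$ finite. By Fact 2, $G(M)$ is defined and $h_{y_\theta}(w)=G(M)+1$. By (χ2), $w\vDash\nabla\theta'$ for some $\theta'\in\mathrm{Next}(\theta)$. Fact 1, for the corresponding link, gives

$$w\vDash\nabla(\theta'\wedge[x_{\theta'}\ge G(M)]),\qquad w\nvDash\nabla(\theta'\wedge[x_{\theta'}\ge G(M)+1]).$$

A bundle witnessing the first statement must therefore contain a world $w'\vDash\theta'$ with $h_{x_{\theta'}}(w')=G(M)$. Since $\theta'$ is again a step type, the argument can be repeated indefinitely, starting from a world satisfying $\sigma_N$. ∎

**Proposition 4.4.** There is a deterministic model $\mathcal M$ of **(PO)** in which $\chi$ is valid and in which, for every $N\notin\mathrm{Fin}$, the formula $\sigma_N$ is true at some world having a predecessor.

*Proof.* We define a graph whose vertices are pairs, the first component being the *label* of the vertex. The vertices are:

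- $(\ell,k)$, for every atom $\ell$ of the form $x_\theta$ or $y_\theta$ and every $k\ge1$;
- $(\theta_{r,i},k)$, for $i\in\{0,1\}$ and $k\ge0$;
- $(\theta_{r,i},k)$, for $i\in\{2,3\}$ and $k\ge0$ with $mk+r\notin\mathrm{Fin}$.

There are edges $(\ell,k+1)\Rightarrow(\ell,k)$. A vertex $(\theta,k)$, with $\theta=\theta_{r,i}$, has edges to:

- $(x_\theta,mk+r)$, if $mk+r>0$;
- $(y_\theta,a_rk+b_r+1)$;
- $(\theta^\downarrow,k-1)$, if $k>0$;
- $(\theta_{r',5-i},k')$, if $\theta$ is a step type, where $G(mk+r)=mk'+r'$ and $0\le r'<m$.

The last vertex exists because $G(mk+r)\notin\mathrm{Fin}$.

Consider a link $(\theta,\ell,\theta',\ell',c)$. Let $B$ be the set of vertices labelled $\theta$ which have a successor labelled $\theta'$. Let $Y=\{(\ell,k):k\ge c\}$, and let $Z$ be the set of vertices labelled $\theta'$ or $\ell'$. As $\theta\ne\theta'$, these sets are pairwise disjoint and no edge joins $Y$ and $Z$. Both length functions are finite.

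A vertex $w\in B$ has exactly one successor $w'$ labelled $\theta'$. Let $K$ be such that $w'\Rightarrow(\ell',K)$, with $K=0$ if there is no such edge. For each of the three kinds of link, the definition of the edges gives $w\Rightarrow(\ell,K+c)$. Hence

$$\mathrm{len}_Y(w)=K+1=\mathrm{len}_Z(w).$$

Both $(B,Y,Z)$ and $(B,Z,Y)$ are therefore admissible.

Apply Lemma 3.6 to all these triples. Give each label the value $T$ at the vertices carrying it and $F$ elsewhere, and give all unused atoms the value $F$. By item 1 of that lemma, $\nabla$ acts at vertices as the ordinary diamond of $\Rightarrow$. So $(|\rho|,|\mu|,|\nu|)=(B,Y,Z)$ for each link, and (χ4) holds by item 2.

At $(\theta,k)$, with $\theta=\theta_{r,i}$, the heights of $x_\theta$ and $y_\theta$ are $mk+r$ and $a_rk+b_r+1$. Thus (χ1)–(χ3) hold at vertices by the definition of the edges. At other worlds their antecedents are false.

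If $N\notin\mathrm{Fin}$, then $N=mk+r$ with $r\in H$. The formula $\sigma_N$ holds at $(\theta_{r,2},k)$, which is seen by its gate. ∎

**Theorem 4.5** (Undecidability). Let $n\ge1$, and let $X$ be as in Definition 2.2, with $\mathbf{(PF)}\in X$.

1. The global consequence relation of $C^D_n(X)$ is $\Sigma_1$-complete, even with the fixed premise $\chi$.
2. The set of theorems of $A_n(X)$ is $\Sigma_1$-complete.
3. If $X$ also contains **(4•)**, the set of theorems of $C^D_n(X)$ is $\Sigma_1$-complete.

*Proof.* All three problems are recursively enumerable. Let $e$ be a new atom. We show that $N\in\mathrm{Fin}$ is equivalent, respectively, to

$$\text{(a) }\ \chi\vdash^g{\sim}\sigma_N,\qquad \text{(b) }\ \vdash\Box\chi\to{\sim}\sigma_N,\qquad \text{(c) }\ \vdash\mathsf O{\bullet}(\chi\wedge e)\to\mathsf O{\sim}\sigma_N .$$

Let $N\in\mathrm{Fin}$. Then (a) and (b) follow from Proposition 4.3 and completeness. For (c), suppose that $w\vDash\mathsf O{\bullet}(\chi\wedge e)$. By **(4•)**, this formula is inherited by successors. So $\chi$ is valid in the submodel formed by the worlds reachable from $w$ in at least one step. By Proposition 4.3, $\sigma_N$ is false throughout this submodel. Hence $w\vDash\mathsf O{\sim}\sigma_N$.

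For the converse, modify the model $\mathcal M$ of Proposition 4.4. Give the atom $e$, and the single formula $\chi\wedge e$, the value $t$ at every world. Compute all other values as in Definition 2.6, and call the result $\mathcal M^e$. The values of $\chi$ and $\sigma_N$ do not change.

The truth clause and (M2) hold at $\chi\wedge e$. This formula is not of the form $\bullet\alpha$, so (M3) and (M4) still hold. Thus $\mathcal M^e$ is a model, and its clauses for $\neg$ and $\mathsf O$ validate **(SD)**, **(PF)** and **(FP)**.

The induction at the end of the proof of Lemma 3.6 now yields just one further function, the constant $t$, which is preserved by $\neg$, $\mathsf O$ and $\Box$. So **(PO)** still holds. If $[R]I(\gamma)\neq\emptyset$, then $\mathbf 0\in I(\gamma)$. This happens only for the constant $t$, in which case $I(\gamma)=W$. So **(4•)** holds too.

Thus $\mathcal M^e$ is a model of every logic in question. It validates $\chi$ and $\mathsf O{\bullet}(\chi\wedge e)$. If $N\notin\mathrm{Fin}$, it refutes (a), (b) and (c), by Proposition 4.4. ∎

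**Corollary 4.6.**

1. Every set of $\Sigma^\Box$-formulas which contains the theorems of $A_n(\mathbf{PF})$, and is valid in all deterministic models of **(PO)**, is undecidable. So is the global consequence of every axiomatic extension of $C^D_n(\mathbf{PF})$ which is valid in those models.
2. In each case of Theorem 4.5, completeness with respect to finite models fails.

*Proof.* For item 1, use $\mathcal M$ itself to refute (a) and (b).

For item 2, some $N\notin\mathrm{Fin}$ has pairwise distinct iterates, since otherwise $\mathrm{Fin}$ could be decided by waiting for termination or a repetition. For this $N$, statements (a)–(c) fail. By Proposition 4.3, infinitely many heights of the finitely many atoms $x_\theta$ occur in any countermodel. So every countermodel is infinite. ∎

*Remark 2.* The same proof applies to each system of [15] with a primitive $\circ$, from $DmbC$ to $DCila$. Its global consequence becomes undecidable on adding **(PF)**, **(PO)** and ${\circ}\alpha\to{\circ}\neg\alpha$. Read $\sim$ as the classical negation of $DmbC$, and add $\rho\to{\circ}p$ to (T3). In the canonical model, the two propagation axioms lead from ${\circ}p$ to ${\circ}(\mathsf O\neg)^{2k}p$. This gives the final contradiction in Lemma 3.4. For the converse, interpret ${\circ}\alpha$ as $\alpha^1$ in $\mathcal M$.

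## 5 Decidable extensions of $C^D_n$

Given finitely many formulas, their *closure* $S$ consists of their subformulas and the negations of these. It is closed under subformulas. Since $\bullet\alpha$ is not a negation, it also satisfies

$$\bullet\alpha\in S\quad\text{implies}\quad\neg{\bullet}\alpha\in S.\tag{3}$$

**Theorem 5.1.** Theoremhood and global consequence in $C^D_n(X)$, and theoremhood in $A_n(X)$, are decidable in exponential time if $\mathbf{(PF)}\notin X$. The same holds for the systems with **(PO)** deleted, provided that $X$ does not contain **(4•)**.

*Proof.* By Theorem 2.5, it suffices to decide, for finite $\Gamma$, whether some model of the logic validates $\Gamma$ and refutes $\varphi$. Let $S$ be the closure of $\Gamma\cup\{\varphi\}$. There are three cases:

- (A) **(PO)** and **(4•)** are absent;
- (B) **(PO)** is present, while **(PF)** and **(SD)** are absent;
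- (C) **(PO)** and **(SD)** are present, while **(PF)** is absent.

In case (C), every model of the logic satisfies

$$[R]I(\alpha)\subseteq I(\mathsf O\neg\alpha)\subseteq I(\neg\alpha)\subseteq I(\alpha).\tag{4}$$

In that case we may therefore add two conditions at $\gamma$. The first is $[R]I(\gamma)\subseteq I(\gamma)$. The second, for $\gamma=\neg\alpha$, is $[R]I(\alpha)\subseteq I(\gamma)$.

An *$S$-model* is a serial frame with sets $|\gamma|$ and $I(\gamma)$, for $\gamma\in S$, which satisfy the truth clauses and all conditions at the members of $S$. Represent each of these sets by an atom. The existence of an $S$-model which validates $\Gamma$ and refutes $\varphi$ is then the satisfiability of a formula of polynomial size in the classical logic K with the universal modality. This is decidable in exponential time [1, 10].

Every model restricts to an $S$-model, so it remains to extend an $S$-model to all formulas. Proceed by recursion on $\gamma\notin S$, making new atoms false and defining $|\gamma|$ by the truth clauses. Put $I(\gamma)=\emptyset$, with the following exceptions:

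- in case (A), if $\gamma=\mathsf O\neg\alpha$, put $I(\gamma)=|\gamma|\cap\langle R\rangle I(\alpha)$;
- in case (C), if $\gamma=\neg\alpha$ or $\gamma=\mathsf O\neg\alpha$, put $I(\gamma)=[R]I(\alpha)$.

Condition (M3) holds at a new formula $\neg{\bullet}\alpha$ because, by (3), $\bullet\alpha$ is new too and so $I(\bullet\alpha)=\emptyset$. At the non-exceptional new formulas, all other conditions are trivial, since $[R]\emptyset=\emptyset$.

In case (A), the exceptional choice satisfies (M0), **(PF)** and **(FP)**. It satisfies **(SD)** by seriality.

In case (C), the induction hypothesis $[R]I(\alpha)\subseteq I(\alpha)$, together with $I(\alpha)\subseteq|\neg\alpha|$, gives (M0) and (M1). The second added condition and **(SD)** hold by definition, and **(FP)** holds by seriality. The condition for **(PO)** at $\mathsf O\neg\alpha$ is the second added condition at $\neg\alpha$. Finally, the first added condition and, when required, the condition for **(4•)** pass from $I(\alpha)$ to $[R]I(\alpha)$, because $[R]$ is monotone. ∎

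When both **(PO)** and **(PF)** are present, we have to change the model instead of extending it.

**Theorem 5.2.** If $X$ does not contain **(4•)**, then $C^D_n(X)$ is decidable.

*Proof.* Let $S$ be the closure of $\varphi$, and let $d=\mathrm{md}(\varphi)$ be its modal depth. We assign to each formula $\gamma$ a *horizon* $z(\gamma)$, beyond which it will be made consistent:

$$z(\gamma)=\begin{cases}d-\mathrm{md}(\gamma)&\text{if }\gamma\in S,\\ z(\alpha)-1&\text{if }\gamma\notin S\text{ and }\gamma\text{ is }\neg\alpha\text{ or }\mathsf O\neg\alpha,\\ -1&\text{otherwise.}\end{cases}$$

The set $S^+=\{\gamma:z(\gamma)\ge0\}$ is finite and computable, since its members arise from $S$ by prefixing $\neg$ or $\mathsf O\neg$ at most $d$ times. For every $\alpha$,

$$z(\mathsf O\neg\alpha)=z(\alpha)-1\le z(\neg\alpha)\le z(\alpha).\tag{5}$$

It follows that $z(\beta)\ge z(\gamma)$ whenever $\beta$ is an immediate subformula of some $\gamma\in S^+$.

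Take a new atom $i_\gamma$ for each $\gamma$. Let $\tau$ be the translation into SDL which fixes atoms, commutes with $\wedge,\vee,\to,\mathsf O$, and satisfies $\tau(\neg\alpha)={\sim}\tau(\alpha)\vee i_\alpha$. Let $c_\gamma$ be the SDL formula expressing the conditions at $\gamma$. In it, inclusions are read as implications, $|\beta|$ as $\tau(\beta)$, and $I(\beta)$ as $i_\beta$. We claim that $\varphi$ has a countermodel iff

$$\Phi:={\sim}\tau(\varphi)\wedge\bigwedge_{\gamma\in S^+}\ \bigwedge_{0\le j\le z(\gamma)}\mathsf O^jc_\gamma$$

is satisfiable in SDL. As SDL is decidable, this suffices.

A countermodel to $\varphi$ yields a model of $\Phi$ on interpreting $i_\gamma$ by $I(\gamma)$. Conversely, let $\Phi$ hold at the root of a serial tree. Let $I(\gamma)$ be the set of worlds of depth at most $z(\gamma)$ which satisfy $i_\gamma$. Keep the truth sets of the original atoms, and define the other sets $|\gamma|$ by the truth clauses.

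**Fact.** At worlds of depth at most $z(\gamma)$, the formulas $\gamma$ and $\neg\gamma$ are true exactly when their respective translations are.

We use induction on $\gamma\in S^+$. The statement for $\neg\gamma$ follows from that for $\gamma$ and the definition of $I(\gamma)$. For $\gamma$ itself, the non-modal cases follow from the inequality for immediate subformulas. If $\gamma=\mathsf O\beta\in S$, then $z(\beta)=z(\gamma)+1$, and we use the hypothesis for $\beta$. If $\gamma=\mathsf O\neg\alpha\notin S$, then $z(\alpha)=z(\gamma)+1$, and the hypothesis for $\alpha$ covers $\neg\alpha$. This proves the Fact.

We now check the conditions at $\gamma$, at a world $w$ of depth $j$.

Suppose that $j\le z(\gamma)$. The conditions mention $\gamma$ and its immediate subformulas at $w$. If $\gamma=\mathsf O\neg\alpha$, they also mention $I(\alpha)$ at the successors of $w$. All these lie within their horizons, so the conditions follow from $c_\gamma$ and the Fact.

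Suppose that $j>z(\gamma)$. Then $w\notin I(\gamma)$, and only (M3), **(SD)** and **(PF)** could fail. If $\gamma=\neg{\bullet}\alpha$, then by (3) the horizon of $\bullet\alpha$ is either $z(\gamma)$ or $-1$. So $w\notin I(\bullet\alpha)$, and (M3) holds. If $\gamma=\mathsf O\neg\alpha$, then by (5) no successor of $w$ lies in $I(\alpha)$. As $w$ has a successor, the conditions for **(SD)** and **(PF)** hold.

We have obtained a model of $C^D_n(X)$. By the Fact, $\varphi$ is false at its root. ∎

Theorems 4.5, 5.1 and 5.2 together give the classification.

**Theorem 5.3** (Classification). Let $n\ge1$, and let $X$ be any set of the axioms **(SD)**, **(PF)**, **(FP)** and **(4•)**.

1. $C^D_n(X)$ is undecidable iff $X$ contains both **(PF)** and **(4•)**.
2. The global consequence of $C^D_n(X)$ is undecidable iff $X$ contains **(PF)**.
3. $A_n(X)$ is undecidable iff $X$ contains **(PF)**.

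## 6 Applications to Moral Dilemmas

To analyse a dilemma, one fixes some standing norms and background assumptions, and asks whether a given situation is compatible with them. In $A_n(\mathbf{PF})$ this is the question whether a formula $\Box\chi\wedge\sigma$ is non-trivial. By Theorem 4.5, no algorithm answers it, even for one fixed $\chi$. Moving up the hierarchy does not help, since the theorem holds for every $n$.

One might blame iterated obligations, whose deontic meaning is disputed. They can be eliminated from the problems posed.

**Proposition 6.1.** The global consequence of $C^D_n(\mathbf{PF})$ remains undecidable when no $\mathsf O$ in a premise lies in the scope of another, and the conclusion contains no $\mathsf O$.

*Proof.* The formulas $\chi$ and $\sigma_N$ are built from atoms and negated atoms by $\wedge,\vee,\to,{\sim}$ and $\mathsf O$. For each formula $\mathsf O\beta$ in this construction, take a new atom $q_\beta$. Let $\gamma'$ result from $\gamma$ by replacing each outermost $\mathsf O\beta$ by $q_\beta$. Use as premises $\chi'$ and the equivalences $q_\beta\leftrightarrow\mathsf O\beta'$, and as conclusion ${\sim}\sigma_N'$.

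Whenever the equivalences are valid, induction gives $|\gamma'|=|\gamma|$ for each $\gamma$ in the construction. So the conclusion follows if $N\in\mathrm{Fin}$. If $N\notin\mathrm{Fin}$, take $\mathcal M$ and give $q_\beta$ classical values with $|q_\beta|=|\mathsf O\beta|$. By Lemma 3.6, this is still a model of **(PO)**, and it refutes the inference. ∎

Section 5 gives three ways of avoiding undecidability in $A_n(\mathbf{PF})$.

1. One may reason only locally and without $\Box$. This gives up standing norms and the usual formulation of dilemmas.
2. One may weaken **(PF)** to **(SD)**. By (4), the logic then still proves $(\mathsf O\alpha\wedge\mathsf O\neg\alpha)\to(\alpha\wedge\neg\alpha)$, so conflicting obligations make a contradiction actually true.
3. One may delete **(PO)**. The two notions of permission can then be identified by **(PF)** and **(FP)**, and the logic is decidable in exponential time. By Remark 1, it still tolerates conflicting obligations.

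The last option seems to us the best suited to moral dilemmas.

## 7 Concluding Remarks

In a swap Kripke model, **(PO)** is a restriction on each valuation separately. Once permission is linked to prohibition, it also constrains all the formulas $(\mathsf O\neg)^kp$, and through them the model at every depth. This is enough to compare heights and to simulate any computation. Decidability of a swap Kripke semantics with restrictions thus cannot be inferred from that of its propositional and modal components, even with three values and deterministic tables.

Three questions remain open. The first is whether $\mathsf P\neg\alpha\to\neg\mathsf O\alpha$ alone makes the global consequence of $C^D_n$ undecidable. Together with $\alpha\to\neg\neg\alpha$ it does, by Corollary 4.6, since the two imply **(PF)**. The second is the decidability of the systems with **(PF)** and **(4•)** but without **(PO)**. The third is the exact complexity of theoremhood in $C^D_n(\mathbf{PF})$.
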